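# Formal language identification in polynomial time: Superset queries vs. conservative inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Lange and Zilles proved that an indexable class is learnable with extra superset queries if and only if it can be identified conservatively from positive data. Their result says nothing about running time, and their simulation may be exponentially slow even for an efficient conservative learner.

We prove a polynomial-time version of this equivalence. Learners may use random bits and are told a bound on the size of the target, and negative answers must have counterexamples of polynomial length. In this setting, a class is learnable in polynomial time with extra superset queries if and only if some consistent and conservative learner identifies it in polynomial time and data, using hypotheses of polynomial length. In place of short hypotheses, a sublinear bound on the mind changes on random data suffices.

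If circuit satisfiability requires exponential randomized time, none of the requirements on the Gold-style learner can be omitted. For classes with polynomial-time membership tests, the deterministic version of the equivalence follows from a standard derandomization hypothesis, and it implies exponential circuit lower bounds for $\mathrm{E}^{\mathrm{NP}}$. Finally, without extra queries and without time bounds, learnability with superset queries is $\Pi^1_1$-complete, so it has no arithmetical characterization.

## 1 Introduction

In Gold's model [10], a learner watches an enumeration of the target language and may revise its hypothesis. In Angluin's model [2], it asks questions and gives one answer. Lange and Zilles [17] found an exact connection between the two. If a learner may pose superset queries about languages outside the target class, called *extra* queries, then it is as powerful as a conservative learner from positive data. Further equivalences of this kind followed [18, 14]. They concern learnability in principle and place no bound on resources.

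Both models have a standard notion of efficiency. A query learner should run in polynomial time. A Gold-style learner should work in *polynomial time and data* [13]: it computes each hypothesis quickly, and it is correct once it has seen a certain small *characteristic set*. The second notion looks much weaker than the first, since it only asks that the characteristic set exist. That set may consist of a few words among exponentially many, and the learner need not be able to recognize them. Goldman and Mathias [11] showed that the counterexamples received by a query learner can serve as such a set. Our main concern is the opposite direction.

The simulation in [17] reconstructs a text word by word, so it can take exponential time. It does not help to query the current hypothesis and feed the counterexample to the Gold-style learner. That takes one query per mind change, and an efficient conservative learner may change its mind exponentially often.

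We show that an efficient simulation exists nevertheless. Suppose a consistent and conservative learner works in polynomial time and data and has short hypotheses. Then a randomized learner with extra superset queries finds the target in polynomial time, using the given learner as a black box. The converse holds as well, if both learners may be randomized and know a size bound, and if negative answers have short counterexamples (Theorem 1). So for these learners, superset queries can replace a teacher who knows the right examples.

Section 4 examines the conditions of the theorem and its use of random bits. Section 5 examines the role of extra queries. It shows that Angluin's original model, in which only members of the target class may be queried, cannot be described by any arithmetical condition.

The closest earlier results on efficiency are the following. Pitt [19] related equivalence queries to identification from positive and negative data with polynomially many prediction errors in the worst case. For superset queries, a worst-case bound would be too strong (Proposition 5). Hayashi et al. [12] and Balcázar et al. [3] characterized learnability with a polynomial *number* of queries of various types, leaving running time aside. Bshouty et al. [5] learned all Boolean circuits in randomized polynomial time with superset *and* subset queries. Superset queries alone are much weaker.

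Our algorithm adapts Clarkson's reweighting method for linear programming [6], in an abstract form close to the violator spaces of [9]. Its samples are drawn by the hashing technique of Valiant and Vazirani [21]. The use of containment queries for sampling goes back to [5], and implicitly stored weights occur in [7]. The new observation is that conservativeness provides exactly the property that reweighting needs, while superset queries provide the required access to the target.

## 2 Notions and Notations

Let $\Sigma=\{0,1\}$; other finite alphabets can be coded in it. For a finite sequence $\sigma$ of words, $\mathit{content}(\sigma)$ is the set of its entries. We call $\sigma$ a sequence *over* $L$ if $\mathit{content}(\sigma)\subseteq L$. The empty sequence is allowed. The *total length* of a finite set or sequence is the sum of $|w|+1$ over its entries $w$. All polynomial bounds are non-decreasing and take positive integer values.

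A *graded class* is a sequence $\mathcal C=(\mathcal C_s)_{s\ge1}$ of classes of languages. One should think of $\mathcal C_s$ as the targets of size at most $s$. The languages may be infinite.

A *polynomial hypothesis space* is a family $(L_e)_{e\in\Sigma^*}$ for which "$w\in L_e$" is decidable in time polynomial in $|e|+|w|$. As in the model with extra queries in [17], each learner may choose its own space for its queries and hypotheses. A graded class is *polynomially indexed* if, in some polynomial hypothesis space, every $L\in\mathcal C_s$ has an index of length at most $s$.

Unless stated otherwise, a learner with target $L\in\mathcal C_s$ receives $1^s$ and a *seed*. The seed is a uniformly random string of length polynomial in $s$, drawn once for the whole learning process. A *deterministic* learner uses no seed. A requirement is met *with bounded error* if there is a constant $\varepsilon<1/2$ such that, for every $s$ and every $L\in\mathcal C_s$, it fails for at most an $\varepsilon$-fraction of the seeds. The remaining seeds are called *good* for $L$.

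**Query learning.** A restricted superset query is an index $e$. The answer is 'yes' if $L\subseteq L_e$, and 'no' otherwise. We write $\mathcal C\in\mathit{PolySupQ}$ if there are a polynomial $p$ and a query learner $M$ that always halts within $p(s)$ steps and meets the following requirement with bounded error:

> $M$ outputs an index of $L$, and for each query $e$ that is answered 'no', the set $L\setminus L_e$ contains a word of length at most $p(s)$.

The second part is automatic if all words in the targets have polynomial length. It also means that least counterexamples come for free. Queries for $L_e\cup\{w \mid |w|\ne j\}$, $j=0,1,\dots$, determine the length of the least counterexample, and further queries determine its letters one at a time.

**Gold-style learning.** An inductive inference machine (IIM) $A$ maps each finite sequence $\sigma$ to an index $A(\sigma)$; we suppress $s$ and the seed. It works in *polynomial time* if it always halts in time polynomial in $s$ and the total length of $\sigma$. For a polynomial $p$, we consider the following conditions, where $\sigma$ ranges over all sequences over $L$.

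- **(C1) Consistency.** $\mathit{content}(\sigma)\subseteq L_{A(\sigma)}$.
- **(C2) Conservativeness.** If $w\in L\cap L_{A(\sigma)}$, then $A(\sigma w)=A(\sigma)$.
- **(C3) Polynomial data.** There is a set $T\subseteq L$ of total length at most $p(s)$ such that $T\subseteq\mathit{content}(\sigma)$ implies $L_{A(\sigma)}=L$.
- **(C4) Short hypotheses.** $|A(\sigma)|\le p(s)$.

The characteristic set $T$ may depend on $s$, on $L$, and on the seed. Conditions (C2) and (C3) imply identification in the limit. Polynomial time, (C1), and (C3) together form the model of [13], taken for positive data. We also consider an alternative to (C4), in which $\alpha<1$ is a constant.

- **(C4′) Few mind changes on random data.** Let $\ell,m\ge1$, and let $\mu$ be any distribution on the words of $L$ of length at most $\ell$. On $m$ independent draws from $\mu$, the expected number of mind changes of $A$ is at most $p(s+\ell)\,m^\alpha$.

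## 3 Comparison results

The main result identifies the Gold-style learners that correspond to polynomial-time superset query learners.

**Theorem 1** *For every graded class $\mathcal C$, the following are equivalent.*

*(a) $\mathcal C\in\mathit{PolySupQ}$.*

*(b) Some polynomial-time IIM satisfies (C1)–(C4) for $\mathcal C$ with bounded error.*

*(c) Some polynomial-time IIM satisfies (C1)–(C3) and (C4′) for $\mathcal C$ with bounded error.*

*A deterministic learner in (a) yields a deterministic IIM in (b) and (c). A deterministic IIM in (b) or (c) yields a randomized learner in (a) that never outputs a wrong hypothesis.*

The proof uses two lemmas. The first says that every wrong hypothesis of a conservative learner omits part of the characteristic set.

**Lemma 2** *Let $A$ satisfy (C2) and (C3) for $L$, with characteristic set $T$. If $\sigma$ is a sequence over $L$ and $T\subseteq L_{A(\sigma)}$, then $L_{A(\sigma)}=L$.*

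*Proof.* Append the words of $T$ to $\sigma$. By (C2), the hypothesis does not change. By (C3), it is correct at the end. □

The second lemma is a form of the isolation argument in [21]. It does not give uniform samples, but a lower bound on each probability will be enough.

**Lemma 3** *Let $\emptyset\neq U\subseteq\mathbb F_2^N$ and $\kappa=16(N+1)$. Suppose one can test whether $U$ meets a given affine subspace. With $N+1$ tests and in time polynomial in $N$, one can produce a random element of $U$ such that each $u\in U$ has probability at least $1/(\kappa|U|)$.*

*Proof.* Let $K$ be a power of two with $N+1\le K<2(N+1)$. Choose $k\in\{1,\dots,K\}$ uniformly, and then an affine map $f:\mathbb F_2^N\to\mathbb F_2^k$ uniformly. If $U$ meets $f^{-1}(0)$, return the lexicographically least element of the intersection. Otherwise return the least element of $U$. In both cases, $N$ further tests find this element bit by bit.

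With probability $1/K$, we have $2|U|\le2^k<4|U|$. The values of $f$ are uniform and pairwise independent. So for this $k$, a given $u$ is the only zero of $f$ in $U$ with probability at least
$$2^{-k}\bigl(1-(|U|-1)2^{-k}\bigr)\ \ge\ 2^{-k-1}\ >\ \frac1{8|U|}.$$
The claim follows from $8K\le\kappa$. □

*Proof of Theorem 1.* **'(a) ⇒ (b)':** Let $M$ be a query learner for $\mathcal C$. We may assume that $M$ queries its final hypothesis before it halts.

On input $\sigma$, the IIM $A$ runs $M$ with its own seed. It answers a query $e$ with 'yes' if and only if $\mathit{content}(\sigma)\subseteq L_e$. It outputs the list of all queries answered 'yes'. This list is read as an index of the intersection of the corresponding languages, the empty intersection being $\Sigma^*$. Such lists form a polynomial hypothesis space.

Clearly $A$ works in polynomial time and satisfies (C1) and (C4). If $w\in L_{A(\sigma)}$, then appending $w$ to $\sigma$ changes none of the answers in the simulation. This gives (C2).

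Now let the seed be good for $L$, and consider the run of $M$ with the true oracle for $L$. Form $T$ by choosing one counterexample of polynomial length for each negative answer. If $T\subseteq\mathit{content}(\sigma)\subseteq L$, then by induction on the queries the simulated run equals the true run. All languages in the resulting intersection contain $L$, and one of them equals $L$. This gives (C3).

**'(b) ⇒ (c)':** We use the counting argument of [4]. Fix a good seed and write $p=p(s)$. There are fewer than $2^{p+1}$ possible hypotheses. Let $\sigma_t$ consist of $t\ge1$ independent draws from $\mu$. By (C1) and a union bound,
$$\Pr\bigl[\mu(L\setminus L_{A(\sigma_t)})>\eta\bigr]\le 2^{p+1}\exp(-\eta t).$$
Integrating the minimum of this bound and $1$ over $\eta\ge0$ yields
$$\mathbb E\,\mu(L\setminus L_{A(\sigma_t)})\le (p+2)/t .$$
By (C2), this bounds the probability of a mind change at draw $t+1$. So the expected number of mind changes on $m$ draws is at most
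$$(p+3)(1+\ln m)\le2(p+3)\sqrt m.$$

**'(c) ⇒ (a)':** Let $A$ be the given IIM, with polynomial $p$, exponent $\alpha$, and error bound $\varepsilon$. Choose an integer $c\ge1$ with $\varepsilon+2^{-c}<1/2$. Put
$$d=p(s),\qquad n=d+1,\qquad R=2d(n+c),\qquad N=n+R,\qquad \kappa=16(N+1).$$
Let $m$ be the least power of two with
$$p(s+d)\,m^{\alpha-1}\le\frac1{4d\kappa}.\tag{1}$$
We may take $\alpha$ to be rational. Then all these numbers are polynomially bounded in $s$ and easy to compute.

Let $X$ be the set of words of length at most $d$, and let $L'=L\cap X$. Code each $w\in X$ by the vector $\hat w=w10^{d-|w|}\in\mathbb F_2^n$.

The query learner $M$ draws one seed for $A$ and keeps it throughout. It first queries $\Sigma^*\setminus X$. If the answer is 'yes', then $L'=\emptyset$, and $M$ outputs the hypothesis of $A$ on the empty sequence. For a good seed this is correct, because the characteristic set is contained in $L'$.

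Otherwise $M$ proceeds in rounds $i=0,\dots,R-1$, and round $i$ produces an index $e_i$. Define
$$v_i(w)=\bigl|\{j<i\mid w\notin L_{e_j}\}\bigr|,\qquad W_i=\sum_{w\in L'}2^{v_i(w)}.$$
Thus the weight $2^{v_i(w)}$ of a word is doubled whenever a hypothesis omits it. The learner stores only the indices $e_j$.

*Sampling.* Consider the set
$$U_i=\{(\hat w,z)\in\mathbb F_2^n\times\mathbb F_2^R\mid w\in L',\ z_j=0\text{ for all }j>v_i(w)\}.$$
A word $w\in L'$ contributes $2^{v_i(w)}$ elements to it, so $|U_i|=W_i$. For an affine subspace $B\subseteq\mathbb F_2^N$, let
$$D_B=\{w\in X\mid (\hat w,z)\in B\text{ for some }z\text{ with }z_j=0\text{ for all }j>v_i(w)\}.$$
This set is defined without reference to $L$. To decide whether $w\in D_B$, compute $v_i(w)$ and solve a linear system. Hence the languages $\Sigma^*\setminus D_B$, described by $1^d$, $B$, and $e_0,\dots,e_{i-1}$, belong to a polynomial hypothesis space.

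The set $U_i$ meets $B$ if and only if the superset query for $\Sigma^*\setminus D_B$ is answered 'no'. So $M$ can apply Lemma 3 to $U_i$ and discard the component $z$. This lets $M$ draw independent samples from a distribution $\mu_i$ on $L'$ with
$$\mu_i(w)\ge\frac{2^{v_i(w)}}{\kappa W_i}\qquad\text{for all }w\in L'.\tag{2}$$

Round $i$ now runs as follows.

> Choose $t\in\{0,\dots,m-1\}$ uniformly. Draw a sequence $\sigma$ of $t$ independent samples from $\mu_i$, and set $e_i=A(\sigma)$. Query $L_{e_i}\cup(\Sigma^*\setminus X)$. If the answer is 'yes', output $e_i$ and stop.

If no round succeeds, $M$ halts without a hypothesis. All its computations take time polynomial in $s$. Each queried language contains $\Sigma^*\setminus X$, so all counterexamples have length at most $d$.

*Correctness.* Fix a seed of $A$ that is good for $L$, with characteristic set $T$. Then $T\subseteq L'$ and $|T|\le d$. If $M$ outputs $e_i$, then $T\subseteq L'\subseteq L_{e_i}$, and Lemma 2 gives $L_{e_i}=L$. Conversely, if $T\subseteq L_{e_i}$, then $L_{e_i}=L$ and round $i$ succeeds.

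*Probability of success.* For the analysis, let all $R$ rounds be executed even after a success. Condition on the rounds before round $i$. This fixes $\mu_i$.

By (C1), each word outside the current hypothesis forces a mind change. Since $t$ is uniform, $m\cdot\mathbb E\,\mu_i(L'\setminus L_{e_i})$ is at most the expected number of mind changes on $m$ draws from $\mu_i$. By (C4′) and (1),
$$\mathbb E\,\mu_i(L'\setminus L_{e_i})\le\frac1{4d\kappa}.$$
By (2),
$$W_{i+1}=W_i+\sum_{w\in L'\setminus L_{e_i}}2^{v_i(w)}\le W_i\bigl(1+\kappa\,\mu_i(L'\setminus L_{e_i})\bigr).$$
So the conditional expectation of $W_{i+1}$ is at most $(1+\frac1{4d})W_i$. As $W_0\le2^n$ and $\exp(1/4)<\sqrt2$, it follows that
$$\mathbb E\,W_R\le2^n\exp\Bigl(\frac R{4d}\Bigr)\le2^{\,n+R/(2d)}.$$

If all rounds fail, then each $L_{e_i}$ omits a word of $T$. Some word of $T$ is then omitted at least $R/d$ times, and $W_R\ge2^{R/d}$. By Markov's inequality, this has probability at most $2^{\,n-R/(2d)}=2^{-c}$.

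Including the bad seeds of $A$, the learner $M$ fails with probability at most $\varepsilon+2^{-c}<1/2$. If $A$ is deterministic, there are no bad seeds, and every output of $M$ is correct. □

By taking complements, Theorem 1 also characterizes polynomial-time learning with extra subset queries, in terms of conservative inference from negative data.

One application concerns preference-based teaching [8]. Let $\mathcal C$ be polynomially indexed, and let each $\mathcal C_s$ be linearly ordered. Suppose that every $L\in\mathcal C_s$ is the first language containing some set of polynomial total length. Suppose also that the first language containing a given sample can be computed in polynomial time, as an index of length at most $s$. The IIM that computes this language whenever its hypothesis is refuted satisfies (C1)–(C4). Hence $\mathcal C\in\mathit{PolySupQ}$, whether or not the teaching sets can be computed efficiently.

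The passage from Gold-style learners to query learners does not depend on a known size bound.

**Corollary 4** *Suppose a deterministic polynomial-time IIM that is not given $s$ satisfies (C1)–(C3) and one of (C4), (C4′) for $\mathcal C$. Then a randomized learner that is not given $s$ learns every $L\in\mathcal C_s$ with extra restricted superset queries, in expected time polynomial in $s$. It never outputs a wrong hypothesis.*

*Proof.* Run the above algorithm with the guesses $s'=1,2,\dots$ for the size bound. Whenever it returns an index $e$, query $L_e$ itself, and stop if the answer is 'yes'. The index $e$ is a hypothesis of $A$ on a sequence over $L$. So by Lemma 2, a positive answer implies $L_e=L$.

Phase $s'$ takes time polynomial in $s'$. If $s'\ge s$, all bounds used in the analysis are valid, and the phase succeeds with probability at least $1/2$. □

Two features of Theorem 1 cannot be avoided. Mind changes cannot be counted in the worst case, and the passage from query learners to IIMs does need the size bound.

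**Proposition 5** *(a) There is a class with a deterministic polynomial-time IIM satisfying (C1)–(C4), for which every deterministic IIM satisfying (C1)–(C3) makes at least $2^s-1$ mind changes on some text.*

*(b) There is a class that is learnable in deterministic polynomial time with extra superset queries and without a size bound, but for which no deterministic IIM without a size bound satisfies (C1)–(C3) and (C4′).*

*Proof.* We use the following consequence of (C1) and Lemma 2: if $\mathit{content}(\sigma)$ is itself a target, then $L_{A(\sigma)}=\mathit{content}(\sigma)$.

(a) Let $\mathcal C_s$ consist of the non-empty initial segments of $\Sigma^s$ in lexicographic order. The IIM that outputs the least initial segment containing its data satisfies (C1)–(C4). When $\Sigma^s$ is presented in increasing order, the content of every non-empty prefix is a target. So each word after the first forces a mind change.

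(b) We use the class from Theorem 7 of [17]. It consists of $\Sigma^*$, of size $1$, and all finite subsets of $\Sigma^*\setminus\{0\}$, measured by total length. A query learner first asks $\Sigma^*\setminus\{0\}$. If the answer is 'no', the target is $\Sigma^*$. Otherwise it collects the words of the target as least counterexamples, one at a time.

An IIM without a size bound must hypothesize $\mathit{content}(\sigma)$ as long as the word $0$ has not appeared. Take the target $\Sigma^*$ and $m=2^\ell$ uniform draws from $\Sigma^\ell$, where $\ell\ge2$. Every new word causes a mind change, so at least $m/2$ mind changes are expected. For large $\ell$, this violates (C4′). □

## 4 Limits of the equivalence

Without a time bound, the IIM in the equivalence of [17] only has to be conservative. We next show that each requirement in Theorem 1(b) is needed, under a complexity assumption. We then turn to the random bits. Both results use languages from which a single word is missing.

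Let $P$ be a set of pairs $(F,z)$. Here $F$ is the code of a Boolean circuit, which specifies a length $n\le|F|$, and $z\in\Sigma^n$ is uniquely determined by $F$. Put
$$K_F=\{\langle F,b,x\rangle\mid b\in\{0,1\},\ x\in\Sigma^n\},\qquad L^F=K_F\setminus\{\langle F,1,z\rangle\}.$$
Let $\mathcal C(P)$ be the class of the languages $L^F$, graded by the length of the index $\langle F,z\rangle$. This class is polynomially indexed, and the size of $L^F$ can be computed from $F$ alone.

**Lemma 6** *Let $M$ witness $\mathcal C(P)\in\mathit{PolySupQ}$. Given $F$ and a seed for $M$, one can compute a list of polynomially many strings that contains $z$ if $(F,z)\in P$ and the seed is good for $L^F$. This takes time $2^n|F|^{O(1)}$, or polynomial time with an NP oracle.*

*Proof.* Simulate $M$, answering a query $e$ with 'yes' if and only if $K_F\subseteq L_e$. For each query $e$, and also for the final hypothesis $e$, add $x$ to the list if $K_F\setminus L_e=\{\langle F,1,x\rangle\}$. The required tests can be done by enumerating $K_F$ or with an NP oracle.

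An answer is untruthful for $L^F$ only if $K_F\setminus L_e=\{\langle F,1,z\rangle\}$, and then $z$ is listed. If all answers are truthful and the seed is good, then the final hypothesis describes $L^F$, and again $z$ is listed. □

We use the following assumption, which is implied by the randomized exponential time hypothesis.

**(H)** For some $\delta>0$, no bounded-error randomized algorithm decides satisfiability of circuits $F$ with $v$ inputs in time $2^{\delta v}|F|^{O(1)}$.

**Theorem 7** *Assume (H). Select any one of the five requirements polynomial time, (C1), (C2), (C3), (C4). Then some polynomially indexed class outside $\mathit{PolySupQ}$ is identified in the limit by a deterministic IIM that meets the other four. If (C3) is selected, no assumption is needed.*

*Proof.* First suppose (C3) is selected. Let $\mathcal C_s=\{\Sigma^s\setminus\{z\}\mid z\in\Sigma^s\}$. The IIM that removes from $\Sigma^s$ the least word it has not yet seen identifies this class in the limit and meets the other four requirements.

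Fix a seed for a query learner with time bound $p$. Answer 'yes' exactly if $\Sigma^s\subseteq L_e$. As in Lemma 6, list $x$ whenever a query or the final hypothesis satisfies $\Sigma^s\setminus L_e=\{x\}$. This list has at most $p(s)+1$ entries, and the seed can be good for $\Sigma^s\setminus\{z\}$ only if $z$ is listed. So for some $z$, the probability of success is at most $(p(s)+1)/2^s$.

For the other cases, fix an integer $k>1/\delta$. Let $P$ consist of the pairs $(F,z_1)$ such that $F$ has $kn$ inputs and exactly one satisfying assignment $(z_1,\dots,z_k)\in(\Sigma^n)^k$.

An IIM for $\mathcal C(P)$ reads $F$ from its first example. It tries all $k$-tuples of the strings $x$ that occur in its data, which takes polynomial time. If one tuple satisfies $F$, it outputs the index $\langle F,z_1\rangle$. So $\{\langle F,0,z_j\rangle\mid1\le j\le k\}$ is a characteristic set. Until the tuple is found, the IIM outputs a fixed index of

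- $\emptyset$, if (C1) is selected;
- $\Sigma^*$, if (C2) is selected;
- the set $\mathit{content}(\sigma)$, if (C4) is selected.

In each case the other four requirements hold. If polynomial time is selected, the IIM instead starts with $\emptyset$ and finds $z_1$ by exhaustive search after the first example.

Assume that $\mathcal C(P)\in\mathit{PolySupQ}$, and let $F$ have a unique satisfying assignment. Apply Lemma 6, with independent seeds, to the $k$ circuits obtained from $F$ by shifting its input blocks cyclically. With probability at least $2^{-k}$, the $j$-th list contains $z_j$ for every $j$. Trying all combinations from the lists then finds the assignment. The total time is $2^n|F|^{O(1)}$.

An arbitrary circuit with $v$ inputs can be padded to $k\lceil v/k\rceil$ inputs. If it is satisfiable, then adding random parity constraints leaves exactly one satisfying assignment with probability $\Omega(1/v)$ [21]. Repeat the whole procedure polynomially often, and accept only if a satisfying assignment is found. This decides satisfiability with bounded error in time $2^{v/k}|F|^{O(1)}$, contradicting (H). □

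The proof of Theorem 1 produces a randomized query learner even from a deterministic IIM. Consider the statement that this can always be avoided.

**(D)** Every polynomially indexed class with a deterministic polynomial-time IIM satisfying (C1)–(C4) has a deterministic $\mathit{PolySupQ}$-learner.

This statement is plausible, but proving it would prove strong circuit lower bounds. As usual, $\mathrm E$ denotes deterministic time $2^{O(k)}$ on inputs of length $k$.

**Theorem 8** *(a) If some language in $\mathrm E$ requires circuits with SAT gates of size $2^{\Omega(k)}$ at all large input lengths $k$, then (D) holds.*

*(b) If (D) holds, then some language in $\mathrm E^{\mathrm{NP}}$ requires circuits of size $2^{\Omega(k)}$ at all large input lengths $k$.*

*Proof.* (a) Klivans and van Melkebeek [15] show that, under this hypothesis, one can compute in time polynomial in $S$ a list of strings with the following property. Every circuit of size $S$ with SAT gates that accepts at least half of its inputs accepts (a prefix of) a string on the list.

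Consider the learner $M$ from the proof of '(c) ⇒ (a)', built from a deterministic IIM. Its queries only concern words of length at most $d$. Given a short index of the target, a SAT gate can answer each of them. So the seeds on which $M$ outputs a hypothesis are recognized by a circuit with SAT gates, whose size is bounded by a fixed polynomial in $s$. At least half of all seeds have this property. Run $M$ on every seed from the list. Some run produces a hypothesis, and every hypothesis produced is correct.

(b) Let $P$ consist of the pairs $(F,z)$ such that the circuit $F$ defines a strict linear order $\prec$ on $\Sigma^n$ with maximum $z$. An IIM for $\mathcal C(P)$ starts with $\emptyset$. On a non-empty sequence $\sigma$, it determines the $\prec$-largest string $y$ that occurs as a third component, and outputs a canonical index of
$$\{\langle F,b,x\rangle\in K_F\mid x\prec y\}\ \cup\ \bigl(\mathit{content}(\sigma)\cap\{\langle F,0,y\rangle,\langle F,1,y\rangle\}\bigr).$$
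This IIM is deterministic, works in polynomial time, and satisfies (C1)–(C4) with the characteristic set $\{\langle F,0,z\rangle\}$.

By (D) and Lemma 6, a deterministic polynomial-time algorithm with an NP oracle computes a list containing $z$. The $\prec$-largest entry of the list is $z$. The same oracle finds a violation of the order axioms if there is one. After reversing the order, we have solved the *linear ordering problem*: given a circuit for a binary relation, find a violation of the order axioms or the least element.

Korten and Pitassi [16] give a polynomial-time reduction to this problem from *range avoidance*: given a circuit with more outputs than inputs, find a string outside its range. Apply this to a circuit that maps descriptions of $k$-input circuits of size at most $2^{k/2}$ to their truth tables. For all large $k$, we obtain a truth table of circuit complexity above $2^{k/2}$, in deterministic time $2^{O(k)}$ with an NP oracle. □

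## 5 Learning without extra queries

All results so far let the learner choose the languages it queries. We finally consider Angluin's original model, in the form studied in [17]. There are no size bounds, seeds, or time bounds in this section.

An indexable class $\mathcal C$ belongs to $\mathit{SupQ}$ if a computable learner identifies it with superset queries, using an indexing of exactly $\mathcal C$. Each negative answer comes with a counterexample, and the learner must succeed however these are chosen. With extra queries, the corresponding learning type is $\mathit{xSupQ}$.

A *tell-tale* for $L\in\mathcal C$ is a finite set $T\subseteq L$ such that no $L'\in\mathcal C$ satisfies $T\subseteq L'\subsetneq L$ [1]. Say that a set $S\subseteq L$ *spans* $L$ if every member of $\mathcal C$ that contains $S$ also contains $L$. Identification from text requires a tell-tale inside $L$. The original query model requires one inside every spanning set.

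**Proposition 9** *A countable class $\mathcal C$ is learnable with superset queries from $\mathcal C$ by a not necessarily computable learner if and only if, for every $L\in\mathcal C$, every set that spans $L$ contains a tell-tale for $L$.*

*Proof.* Suppose a learner exists, and let $S$ span $L$. The oracle for $L$ can take all its counterexamples from $S$. Let $T$ be the finite set of counterexamples given before the learner halts. The same answers are truthful for every $L'\in\mathcal C$ with $T\subseteq L'\subseteq L$. So $T$ is a tell-tale for $L$.

Conversely, query all members of $\mathcal C$ in turn. Output $L'$ as soon as its query has been answered 'yes' and the counterexamples received include a tell-tale for $L'$. Such an output is correct. If the learner never stopped, its counterexamples would span the target and hence include a tell-tale for it. Since the target is eventually queried, this is impossible. □

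The condition quantifies over infinite sets. The next theorem shows that no characterization of $\mathit{SupQ}$ can avoid such a quantifier. In contrast, membership in $\mathit{xSupQ}$ is arithmetical: restricted queries suffice there [17, Theorem 6], and a learner with restricted queries has only one run on each target.

**Theorem 10** *The set of programs that compute an indexing of a class in $\mathit{SupQ}$ is $\Pi^1_1$-complete. Hardness holds even for classes that are learnable with membership queries, and thus belong to $\mathit{xSupQ}$.*

*Proof.* Learnability says that there are an indexing of the same class and a learner with the following property. For every target and every infinite sequence of answers, either some answer is untruthful or the learner halts with a correct hypothesis. Only the quantifier over answer sequences is not a number quantifier, so the set is in $\Pi^1_1$.

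For hardness, we use that well-foundedness of non-empty primitive recursive trees $\Gamma$ of finite sequences of natural numbers is $\Pi^1_1$-complete, cf. [20]. Let $u\mapsto[u]$ be a computable bijection from these sequences onto $\Sigma^*$. We say that the words $0[u]$ and $1[u]$ *mention* $u$. Put
$$N_u=\{0[v]\mid v\text{ is a prefix of }u\}\cup\{1[u]\},\qquad \mathcal C_\Gamma=\{\Sigma^*\}\cup\{N_u\mid u\in\Gamma\}.$$
An indexing of $\mathcal C_\Gamma$ is computable from $\Gamma$: assign $N_u$ to $u$ if $u\in\Gamma$, and $\Sigma^*$ otherwise. A learner with membership queries first asks for the empty word, which belongs only to $\Sigma^*$. If the answer is 'no', it searches for the word $1[u]$ in the target.

Suppose $\Gamma$ has an infinite branch. The words $0[v]$ with $v$ on this branch span $\Sigma^*$, since each $N_u$ is finite. Every finite set of these words lies in some $N_u$ with $u\in\Gamma$, so it is not a tell-tale for $\Sigma^*$. By Proposition 9, $\mathcal C_\Gamma\notin\mathit{SupQ}$.

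Suppose $\Gamma$ is well-founded. A learner queries the languages $N_u$, $u\in\Gamma$, in turn. It outputs $N_u$ if this query is answered 'yes'. It outputs $\Sigma^*$ if the set of counterexamples received so far lies in no $N_u$ with $u\in\Gamma$. This test is decidable: the empty word lies in no $N_u$, and otherwise it suffices to try a longest sequence $u$ mentioned by a counterexample. Both kinds of output are correct, and the learner halts on every target $N_u$.

Assume it does not halt on the target $\Sigma^*$, and let $S$ be the set of all counterexamples received. Each $N_u$ with $u\in\Gamma$ is queried, so none of them contains $S$. On the other hand, every finite subset of $S$ lies in one of them. Hence the sequences mentioned in $S$ form a chain in $\Gamma$. This chain is finite, so $S$ is finite, which is a contradiction. Thus $\mathcal C_\Gamma\in\mathit{SupQ}$. □

By taking complements, the same holds for subset queries.

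## 6 Summary

The table compares the equivalence of [17] with the results proved here.

| Learning with superset queries | Description |
|---|---|
| Extra queries, no time bound | Conservative inference from text [17] |
| Extra queries, randomized polynomial time, size bound given, short counterexamples | Randomized consistent and conservative inference in polynomial time and data, with short hypotheses or few mind changes on random data (Theorem 1) |
| The same with deterministic learners, for polynomially indexed classes | The analogous equivalence follows from a derandomization hypothesis and implies circuit lower bounds (Theorem 8) |
| No extra queries, no time bound | $\Pi^1_1$-complete, so not described by any arithmetical condition (Theorem 10) |

Conservativeness has the same role in the first two rows: it makes a positive answer to a superset query conclusive. In polynomial time it has a second role. Every wrong hypothesis omits part of one fixed small set, and this lets the query learner make progress without knowing that set.
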